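# Limits on the Step Size for Low-Rank Couplings of a Reflecting Random Walk on a Partial Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matthews (1991) generates a random linear extension of a partial order on $N$ items by a reflecting random walk with step size $\varepsilon$ about $N^{-4}$, and suggests that coupling should allow much larger steps. We show that the mirror coupling succeeds for every partial order at $\varepsilon=N^{-3/2}$, up to logarithms. For large even $N$ and $(\log N)^{12}/N\le\varepsilon\le1$, there is a partial order of width two on which it fails for $\exp((\varepsilon N)^{1/11})$ steps, although the walk mixes in polynomial time. The failure extends to all rotation-invariant couplings and, more generally, to all couplings of low rank.

*Key words and phrases.* Random walk, coupling, linear extension, billiards, arrangement of lines.

## 1. Introduction

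A tennis club has sorted its $N$ players into $N/2$ tiers of two. The order of the tiers is known, and the order within each tier is not. A random ranking consistent with this information takes only $N/2$ coin tosses to produce. Nevertheless, this partial order defeats the standard couplings of a reflecting random walk once the steps are slightly longer than $1/N$.

The walk is that of Matthews (1991). Given a partial order on $N$ items, let $H$ be the set of unit vectors $x\in\mathbb R^N$ with $x_a\le x_b$ whenever $a$ precedes $b$. It is a union of congruent *chambers*, one for each linear extension. Let $\mathscr U$ be the uniform distribution on $H$. Fix $0<\varepsilon\le1$, and let $\mathcal C(x)$ be the cap of unit vectors within distance $\varepsilon$ of $x$. From $X(i)$ the walk draws a *proposal* $X'(i+1)$ uniformly from $\mathcal C(X(i))$. It follows the segment toward the proposal as a billiard path in the cone over $H$, and ends at $X(i+1)$.

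Matthews analyzed this walk by coupling. He took $\varepsilon$ of order $N^{-4}/\log N$ and stated a bound of order $N^8\log^3N$ steps. The steps were kept small because reflections that do not commute can separate two nearby walks. He expected this effect to be mild and suggested that a coupling with much larger steps should exist. For reflecting Brownian motion the difficulty does not arise, and the mirror coupling of Lindvall and Rogers (1986) works in convex polyhedra [Matthews (1990)].

Later work moved to discrete chains. Bubley and Dyer (1999), Wilson (2004) and Huber (2006) obtained samplers using $O(N^3\log N)$ operations, and Wang (2026) obtained $O(N^2\log N)$ after preprocessing. We do not give a faster sampler. Our subject is Matthews' question about the step size, on which we know of no published progress in either direction.

The couplings considered here form the following class.

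**Definition.** A coupling of two copies $X,Y$ of the walk, together with their proposals, has *rank at most $r$* if there is a filtration $(\mathscr F_i)$ to which both are adapted such that:

1. given $\mathscr F_i$, the proposal $X'(i+1)$ is uniform on $\mathcal C(X(i))$;
2. $Y'(i+1)\in\mathbb RX'(i+1)+E_i$, where $E_i$ is an $\mathscr F_i$-measurable subspace of dimension at most $r$.

The *mirror coupling* sets $Y'=X'$ if $X'\in\mathcal C(Y)$, and otherwise reflects $X'$ in the hyperplane bisecting $X$ and $Y$. It has rank at most 1. Any rule invariant under the orthogonal maps fixing $X$ and $Y$ has rank at most 3 (Proposition 2.2). This includes parallel and independent steps. The rule may be chosen afresh at each step, in view of the past and of the faces of $H$.

We prove three theorems, all for large $N$.

- Theorem 1 shows that the mirror coupling succeeds in $O(\varepsilon^{-2}\log N)$ steps for every partial order if $N^{-10}\le\varepsilon\le N^{-3/2}(\log N)^{-37}$.
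- Theorem 2 is the main result. In the tennis example, with $\lambda=\varepsilon N\ge(\log N)^{11}$, it shows that every coupling of rank at most $\lambda^{1/11}$ fails for $\exp(\lambda^{1/11})$ steps.
- Theorem 3 shows that the walk in that example mixes in polynomial time for $\varepsilon\ge 1/N$, so the fault lies with the couplings.

The following consequence is proved in Section 5.

**Corollary 1.** *Let $K^*(N)$ be the least $K$ with the following property. For some $\varepsilon\le1$, every partial order on $N$ items and every initial distribution admit a coupling of rank at most $\log N$ with a stationary walk $Y$ such that $P(X(K)\ne Y(K))\le1/4$. Then for large $N$,*
$$cN^2(\log N)^{-22}\le K^*(N)\le CN^3(\log N)^{75}.$$

Thus this technique can lower the exponent 8 to 3, but not below 2. The exact exponent remains open, and no lower bound is claimed for couplings of unrestricted rank.

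Theorem 1 also repairs a gap. The "rotation step" in Matthews' proof does not have the required marginal distribution (Proposition 2.3). Our proof avoids it and recovers his Corollary 1 for large $N$, up to a constant.

Limitations of coupling are known for other processes. Kumar and Ramesh (2001) proved an exponential lower bound for all Markovian couplings of a rapidly mixing chain on matchings. Burdzy and Kendall (2000) gave examples of inefficient couplings, including couplings of reflecting Brownian motions. Papp and Sherlock (2022) found that the mirror coupling of the Metropolis algorithm scales poorly with dimension. The mechanism here is the failure of the braid relation for adjacent swaps of linear extensions, an algebraic fact found in Ayyer, Klee and Schilling (2014).

Section 2 contains preliminary calculations, and Section 3 treats small steps. Section 4 shows that in the example disagreements reproduce themselves in one step. Section 5 deduces the lower bound, and Section 6 proves that the example mixes.

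## 2. Preliminary calculations

Throughout, $N$ exceeds an absolute constant, $c$ and $C$ are positive constants that may change from line to line, and
$$\sigma=\varepsilon/\sqrt N.$$
Starting points are assumed to have distinct coordinates.

A proposal from $x$ can be written
$$x'=x\cos\Theta+V\sin\Theta, \tag{2.1}$$
where $V$ is a uniform unit vector orthogonal to $x$ and independent of $\Theta$. For a unit vector $e\perp x$, the variable $\sqrt N\langle V,e\rangle$ is asymptotically standard normal, with uniformly bounded density and sub-Gaussian tails.

The length $\rho=|x'-x|$ has density proportional to $\rho^{N-2}(1-\rho^2/4)^{(N-3)/2}$ on $[0,\varepsilon]$. This density is decreasing when divided by $\rho^{N-2}$ and increasing when divided by $\rho^{N/2-1}$. Hence
$$a^{N-1}\le P(\rho\le a\varepsilon)\le a^{N/2}\quad(0\le a\le1),\qquad E(\varepsilon^2-\rho^2)\le4\varepsilon^2/N. \tag{2.2}$$
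In particular, $\gamma=E\cos\Theta$ lies between $1-\varepsilon^2/2$ and $1-\varepsilon^2/4$.

We picture a step as an arrangement of $N$ lines $\tau\mapsto(1-\tau)x_a+\tau x'_a$, $0\le\tau\le1$. Item $a$ starts on line $a$. When two lines cross, their items change lines if they are comparable, which is a reflection. Otherwise the items stay on their lines and pass each other.

The endpoint is therefore obtained from $x'$ by permuting coordinates within the connected components of the partial order. After sorting within components, the walk has the same law as the *free walk*, which has no reflections, sorted in the same way. Likewise its order statistics evolve as those of the free walk. Following Matthews, we call them *uniform* if they are distributed as for a uniform point of the sphere.

Let $D_{abc}(x,x')$ be the determinant with rows $(1,1,1)$, $(x_a,x_b,x_c)$ and $(x'_a,x'_b,x'_c)$. It vanishes if the three lines are concurrent. Suppose $(x,x')$ is deformed so that no determinant vanishes and neither vector acquires a tie. Then only crossings of disjoint pairs of lines can change order. So in any subfamily of the lines, the number of crossings between two given consecutive ranks stays constant.

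**Proposition 2.1.** *Let $\varepsilon\ge1/N$ and $0<\zeta<1$. If every three coordinates of $x$ have diameter at least $d$, then*
$$P(\min|D_{abc}|\le\zeta)\le N^5\zeta/d.$$
*If $x$ has uniform order statistics, then with probability at least $1-3N^5\sqrt\zeta$ all $|D_{abc}|$ and all $|x'_a-x'_b|$ exceed $\zeta$.*

**Proof.** We have $D_{abc}=\langle\nu,x'\rangle=\langle\nu,V\rangle\sin\Theta$ for a vector $\nu\perp x$ with $|\nu|\ge d$. By (2.2), $E(1/\sin\Theta)\le C/\varepsilon$. Each triple therefore contributes at most $C\sqrt N\zeta/(\varepsilon d)$.

For the second claim, a uniform point has two coordinates within $\sqrt\zeta$ of each other with probability at most $N^3\sqrt\zeta$. Apply this to $x$ and $x'$, and take $d=\sqrt\zeta$. □

**Proposition 2.2.** *Suppose that at each step, given the past, the two proposals are uniform on their caps and their joint law is invariant under all orthogonal maps fixing $X$ and $Y$. Then the coupling can be realized with rank at most 3.*

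**Proof.** Condition on $X'$ and on the projection of $Y'$ onto $\operatorname{span}(X,Y,X')$. The remaining component of $Y'$ has a uniformly distributed direction. It can be taken parallel to the corresponding component of an independent standard normal vector $\xi$, drawn before the step. Take $E_i=\operatorname{span}(X,Y,\xi)$. □

Matthews' rotation step from $x,y$ sets $y'=Ry$. Here $R$ is the rotation of the plane $\operatorname{span}(x-y,x-x')$, fixing its orthogonal complement, that takes $x$ to $x'$.

**Proposition 2.3.** *If $y\ne\pm x$, this $y'$ is not uniform on $\mathcal C(y)$.*

**Proof.** Put $d=|x-y|$ and $z=(x'-x)-(y'-y)$. If $y'$ were uniform, then $Ez=-(1-\gamma)(x-y)$. Since $|x'-y'|=d$, it would follow that
$$E|z|^2=2(1-\gamma)d^2=d^2E|x'-x|^2.$$
But $z=(R-I)(x-y)$, and $x-y$ lies in the plane of rotation. So $|z|=d|x'-x|/\varrho$, where $\varrho$ is the length of the projection of $x$ on that plane. Almost surely $x,y,x'$ are linearly independent, and then $\varrho<1$. This is a contradiction. □

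## 3. Coupling with small steps

Let $Q_d$ be the law of $|x'-y'|$ under the mirror coupling when $|x-y|=d$. Put $f(0)=g(0)=0$ and, for $d>0$,
$$f(d)=1+\sqrt{d/\sigma},\qquad g(d)=(1+d/\sigma)^{-3/2}.$$

**Proposition 3.1.** *The laws $Q_d$ increase stochastically with $d$. If $D'\sim Q_d$, then $ED'=\gamma d$ and*
$$Ef(D')\le(1-c\varepsilon^2)f(d)-cg(d). \tag{3.1}$$
*If $\varepsilon\le N^{-1/2}$, then also $P(|D'-\gamma d|>z\sigma)\le Ce^{-cz^2}$ for $z>0$.*

**Proof.** Let $d>0$, $e=(x-y)/d$ and $a=\langle x',e\rangle$. Then
$$a=(d/2)\cos\Theta+W\sqrt{1-d^2/4}\,\sin\Theta,$$
where $W$ is one coordinate of a uniform unit vector in $\mathbb R^{N-1}$. We have $D'=0$ on $\mathcal C(x)\cap\mathcal C(y)$ and $D'=2a$ elsewhere. The intersection is symmetric under the mirror and contains the part of $\mathcal C(x)$ where $a\le0$. Hence
$$P(D'>2z)=P(a>z)-P(a<-z),\qquad z\ge0.$$
This gives the mean. It also gives monotonicity, since the intersection of two caps grows as their centers approach. The tail bound follows from $|2a-\gamma d|\le\varepsilon^2+2\varepsilon|W|$ and $P(D'=0)=2P(a\le0)$.

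By (2.2), with probability at least $c$ we have $\cos\Theta\le\gamma+\sigma$, $\rho\ge\varepsilon/2$ and $W\le-10/\sqrt N$. If $d\le1$, these imply $D'\le(\mu-2\sigma)_+$, where $\mu=\gamma d$. Also
$$E\sqrt{D'}=\sqrt\mu-\frac{E(\sqrt{D'}-\sqrt\mu)^2}{2\sqrt\mu}.$$
If $\mu\le2\sigma$, then $P(D'=0)\ge c$ and $f(d)\le3$, which gives (3.1). If $\mu>2\sigma$, the first term lowers $f$ by at least $c\varepsilon^2f(d)$. For $d\le1$ the second term lowers it by a further $cg(d)$. For $d>1$ we have $g(d)\le\varepsilon^2f(d)$, so the first term suffices. □

Apply (3.1) to two free walks, one of them stationary. For $\varepsilon\ge N^{-10}$, the free walk from any point is within $N^{-100}$ of uniform in variation distance at all times after
$$K_0=\lceil C\varepsilon^{-2}\log N\rceil. \tag{3.2}$$

The next result measures the damage that reflections can do. Its case $M=0$ is contained in Proposition 4.3 of Matthews (1991).

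**Proposition 3.2.** *Let the proposals $x',y'$ from $x,y\in H$ move each coordinate by at most $h$, and let $x^+,y^+$ be the endpoints. Let $M$ be the number of triples of coordinates of $x$ with diameter at most $4h$, plus the same number for $y$. Then*
$$|x^+-y^+|^2\le|x'-y'|^2+24h^2M.$$

**Proof.** Put $a=x^+-x'$ and $b=y^+-y'$. Their coordinates are at most $2h$ in absolute value.

Form clusters by joining coordinates of $x$ within $2h$ of each other. Lines from different clusters do not meet. Write $a=a^0+a^1$, where $a^0$ is the part on clusters of size two, and split $b$ in the same way. Each reflection adds a positive multiple of an inward normal to the velocity. So each of $a^0,a^1,b^0,b^1$ has nonnegative inner product with every point of the cone over $H$.

The point $y^+-b^0/2$ is obtained from $y^+$ by averaging some disjoint pairs of consecutive coordinates, so it lies in that cone. The same holds for $x^+-a^0/2$. Therefore
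$$\langle a^0,b^0\rangle\le\langle a^0,y^+\rangle+\langle b^0,x^+\rangle.$$
Since $x',y',x^+,y^+$ are unit vectors,
$$\tfrac12\big(|x^+-y^+|^2-|x'-y'|^2\big)=\langle a,b\rangle-\langle a,y^+\rangle-\langle b,x^+\rangle\le\langle a,b\rangle-\langle a^0,b^0\rangle.$$
Only coordinates in a cluster of size at least three, for $x$ or for $y$, contribute to the right side. There are at most $3M$ of them. □

For the rest of this section assume $N^{-10}\le\varepsilon\le N^{-3/2}L^{-37}$, where
$$L=\log N,\qquad h=\sigma L,\qquad \ell=\lceil L^{36}\rceil.$$
A probability is *negligible* if it decays faster than every power of $N$. By (2.1), the probability that a proposal moves some coordinate by more than $h$ is negligible. Call a point *sparse* if it has at most $4L^3$ triples of diameter at most $7\ell h$.

**Proposition 3.3.** *A uniform point of the sphere is sparse except with negligible probability. After $\ell$ free steps from a sparse point, the expected number of triples of diameter at most $4h$ is at most $CL^5/\ell$.*

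**Proof.** Write the uniform point as $\Gamma/|\Gamma|$ with $\Gamma$ standard normal. We may assume $|\Gamma|\le2\sqrt N$. Put $\eta=14\ell h\sqrt N\le CN^{-3/2}$ and $k=\lceil L\rceil$.

The probability that $\Gamma$ has $k$ disjoint triples of diameter at most $\eta$ is at most $(CN^3\eta^2)^k/k!$. The probability that some coordinate has $k$ others within $\eta$ is at most $N(N\eta)^k$. Both are negligible. Outside these events, each such triple meets a maximal disjoint family, and there are at most $3k^3\le 4L^3$ of them.

Now let $Z_j$ be the free walk from a sparse $z$, and put $u_j=1-\langle Z_j,z\rangle\le j^2\varepsilon^2$. By (2.1),
$$u_{j+1}-u_j=(1-\cos\Theta)(1-u_j)-\langle V,z-Z_j\rangle\sin\Theta.$$
For $j<\ell$, except with negligible probability, $1-\cos\Theta\ge\varepsilon^2/8$ and the last term has size at most $\varepsilon^2\ell L/\sqrt N$. By symmetry $Z_\ell=z\cos\phi+\tilde V\sin\phi$, with $\tilde V$ uniform in $z^\perp$ and independent of $\phi$. We have just shown that $\sin^2\phi\ge u_\ell\ge\ell\varepsilon^2/9$, except with negligible probability.

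Up to another negligible event, only triples of initial diameter at most $7\ell h$ matter. For such a triple, consider the plane of vectors supported on it with sum zero. This plane is nearly orthogonal to $z$, so the projection of $\tilde V$ on it has density at most $CN$. The triple therefore ends with diameter at most $4h$ with probability at most $CNh^2/(\ell\varepsilon^2)=CL^2/\ell$. □

**Theorem 1.** *Let $N$ be large and $N^{-10}\le\varepsilon\le N^{-3/2}(\log N)^{-37}$. For every partial order, every pair of starting points and $0<\delta<1$, the mirror coupling satisfies $P(X(K)\ne Y(K))\le\delta$ when $K\ge C\varepsilon^{-2}\log(N/\delta)$.*

**Proof.** By the Markov property it suffices to obtain failure probability $2/N$ in $C\varepsilon^{-2}L$ steps. Run $K_0$ steps and reset the clock. From now on, at any given time, both positions are sparse except with probability at most $3N^{-100}$. Let $M_i$ be the count in Proposition 3.2 at time $i$.

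Following Matthews, we dominate the distance by an auxiliary process. Put $R_0=2$. Given the past, draw $R'_{i+1}$ from $Q_{R_i}$, coupled monotonically with $|X'(i+1)-Y'(i+1)|$. Set $R_{i+1}=0$ if $R_i=0$, and otherwise
$$R_{i+1}=\min\Big(2,\sqrt{R_{i+1}'^{\,2}+24h^2M_i}\Big).$$
By Proposition 3.2, $|X(i)-Y(i)|\le R_i$ for all $i\le N^{21}$, except with negligible probability. Considering $R'_{i+1}\ge\sigma$ and $R'_{i+1}<\sigma$ separately gives
$$f(R_{i+1})-f(R'_{i+1})\le CL^2M_i(1+R'_{i+1}/\sigma)^{-3/2}\,1\{R_i>0\}. \tag{3.3}$$

The factors on the right are dependent, so we condition $\ell$ steps earlier. We have $R_j\ge R_j'$, and the variables $R'_{j+1}-\gamma R_j$ are sub-Gaussian martingale differences on the scale $\sigma$. So for $i\ge\ell$, except with negligible probability,
$$R'_{i+1}\ge\tfrac12R_{i-\ell}-\sigma\sqrt\ell L.$$
Also $R_i>0$ implies $R_{i-\ell}>0$. The right side of (3.3) is then at most $CL^2(\sqrt\ell L)^{3/2}M_i\,g(R_{i-\ell})$.

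Put $a_i=Ef(R_i)$, $b_i=Eg(R_i)$ and $q=1-c\varepsilon^2$. Conditioning at time $i-\ell$ and using Proposition 3.3 and (3.1), we get
$$a_{i+1}\le qa_i-cb_i+CL^{17/2}\ell^{-1/4}b_{i-\ell}+N^{-90}.$$
The coefficient of $b_{i-\ell}$ is $O(L^{-1/2})$, and $q^{-\ell}\le2$. On iterating, every $b_j$ with $j\ge\ell$ therefore has a nonpositive total coefficient. Thus
$$P(R_T>0)\le a_T\le Cq^T(f(2)+\ell)+TN^{-90}.$$
This is at most $1/N$ for $T=\lceil C\varepsilon^{-2}L\rceil$. □

## 4. One step on a tower

A *tower* on an even number of items has *blocks* $\{2p-1,2p\}$. The two items of a block are incomparable, and both precede all items of later blocks. The *sign* of block $p$ is the sign of $x_{2p}-x_{2p-1}$. Two points *disagree* at a block if their signs there differ.

During a step, the sign of block $p$ changes exactly when the lines of ranks $2p-1$ and $2p$ cross. Now move one line across the crossing of two others, and suppose the three have ranks $k,k+1,k+2$ there. Index each crossing by its lower rank. The three crossings change from $(k,k+1,k)$ to $(k+1,k,k+1)$, or conversely. Exactly one of $k$ and $k+1$ is odd. Hence:

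> Moving a line across the crossing of two others changes exactly one final sign, that of the block contained in their three ranks.

We show that each disagreement supplies a line that can create many new ones in this way. In this section the points need not lie on the sphere.

Let $\lambda$ be large, and put
$$s=\lfloor\lambda^{1/5}\rfloor,\qquad u=\lambda^{1/20}.$$
A *window* $J$ is a run of $\lfloor\lambda/8\rfloor$ consecutive blocks. Fix a constant $A$, on which the other constants in this section may depend. Call $x$ *regular at $J$* if:

- **(R1)** every interval of length $\lambda^{-1/2}$ contains at most $A\lambda^{1/2}$ coordinates;
- **(R2)** every such interval lying within distance 2 of the convex hull of the coordinates in $J$ contains at least $\lambda^{1/2}/A$ coordinates;
- **(R3)** at most $s$ blocks of $J$ have their two coordinates closer than $u\lambda^{-2}$.

We use one fact from discrete geometry [Erdős, Lovász, Simmons and Straus (1973); see Dey (1998) for a stronger bound]. Among $n$ nonvertical lines in general position, and for any $k$, at most $Cn^{3/2}$ crossings have exactly $k$ lines below them.

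**Proposition 4.1.** *Let $x,y\in\mathbb R^n$ have distinct coordinates and respect a tower on $n\le3u\lambda$ items. Suppose $x$ is regular at $J$, and $x,y$ disagree at $2s$ or more blocks of $J$. Fix $\kappa\ne0$ and $w\in\mathbb R^n$, and let $G$ be standard normal. Take reflecting steps from $x$ toward $x+G$ and from $y$ toward $\kappa G+w$. If $\lambda\ge\lambda_0(A)$, then with probability at least $1-e^{-cs}$ the endpoints disagree at $2s$ or more blocks of $J$.*

**Proof.** The two steps give a *first* and a *second* arrangement. Both are almost surely in general position.

*Step 1: Choice of probes.* By (R3), we can choose $s$ disagreeing blocks of $J$ whose gaps in $x$ are at least $u\lambda^{-2}$. Let $\{b,b'\}$ be one of them, with $x_b<x_{b'}$ and $y_b>y_{b'}$. Consider pairs $(j,k)$ of items outside the chosen blocks with
$$x_j-x_b\in[0.2,0.4],\qquad x_k-x_b\in[0.6,0.8].$$
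There are between $c\lambda^2$ and $C\lambda^2$ such pairs. By (R2), consecutive coordinates in this region differ by at most $\lambda^{-1/2}$. So $j$ and $k$ lie in different blocks, and $y_j<y_k$. For $i\in\{b,b'\}$ put
$$\alpha_i=\frac{x_k-x_i}{x_k-x_j},\qquad \alpha_i'=\frac{y_k-y_i}{y_k-y_j}.$$
Then $\alpha_i>1.3$. Moreover $\alpha_b-\alpha_{b'}\ge u\lambda^{-2}$, whereas $\alpha'_b-\alpha'_{b'}<0$. So one of the two choices of $i$ satisfies
$$|\alpha_i-\alpha'_i|\ge u\lambda^{-2}/2 \tag{4.1}$$
on a set $\mathcal B_i$ containing at least half of the pairs. Call this $i$ a *probe*. We obtain $s$ probes. The other $n-s$ lines are *base lines*.

A *vertex* is a crossing of two base lines at a time in $(0,1)$, in either arrangement. Its *level* is the number of base lines below it in that arrangement. The *nominal level* of a vertex $jk$ is the conditional expectation of its level given $G_j,G_k$. Its *critical value* for probe $i$ is the value of $G_i$ at which line $i$ passes through it. In the two arrangements the critical values are
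$$\alpha_iG_j+(1-\alpha_i)G_k\qquad\text{and}\qquad\alpha'_iG_j+(1-\alpha'_i)G_k+\text{constant}. \tag{4.2}$$

Let $\Lambda\ge1$ be a constant to be fixed in Step 5. Until then, $c$ and $C$ do not depend on it. Put $\omega=\Lambda\lambda^{-2}$. For each probe write
$$G_i=G_i^0+\xi_i\,\omega G_i^1,$$
with $G_i^0\sim N(0,1-\omega^2)$, $G_i^1\sim N(0,1)$ and a fair sign $\xi_i$, all independent. The two values of $\xi_i$ give two *versions* of the probe. Let $I_i$ be the interval between the two values of $G_i$. Then
$$P(v\in I_i)\le\omega\quad\text{for all }v,\qquad P(v\in I_i,\ |I_i|\le2\omega)\ge c\omega\quad\text{for bounded }v. \tag{4.3}$$

*Step 2: Targets.* Suppose probe $i$ belongs to the lower half of $J$. For the upper half, use negative slopes in the same way. Put $d_l=x_l-x_i$ and
$$F(\tau,v)=\sum_l\Phi(v-d_l/\tau),$$
where $\Phi$ is the normal distribution function. A vertex of the first arrangement with time $\tau$ and critical value $v$ has nominal level $F(\tau,v)+O(s)$.

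There are constants $v_0,\theta>0$ such that on the rectangle $\mathcal R=[\theta,2\theta]\times[v_0,v_0+1]$,
$$\partial_\tau F\ge c\lambda,\qquad c\lambda\le F-\operatorname{rank}(x_i)\le\lambda/10. \tag{4.4}$$
To see this, take $v_0\ge1$ and $2\theta(v_0+2)\le1$, and compare sums with integrals using (R1) and (R2). The constants in the following comparisons do not depend on $v_0$ or $\theta$. In
$$\partial_\tau F=\tau^{-2}\sum_l d_l\,\Phi'(v-d_l/\tau),$$
the terms with $d_l/\tau\in[v,v+1]$ contribute at least $c\lambda$. The negative terms have total size at most $C\lambda e^{-v_0^2/2}$. In $F-\operatorname{rank}(x_i)$, the terms with $d_l>0$ contribute between $c\lambda\tau$ and $C\lambda\tau v_0$. The others have total size at most $C\lambda\tau e^{-v_0^2/2}+1$. Choosing $v_0$ large and then $\theta$ small gives (4.4).

A *target* of $i$ is a vertex $jk$ of the first arrangement, with $(j,k)\in\mathcal B_i$, whose time and critical value satisfy $(\tau,v)\in\mathcal R$ and $v\in I_i$. Since $G_j=v-d_j/\tau$ and $G_k=v-d_k/\tau$, the density of $(\tau,v)$ lies between $c$ and $C$ on $\mathcal R$.

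Let $Z^*$ count the targets. Then
$$E[Z^*;\,|I_i|\le2\omega]\ge c\Lambda,\qquad E(Z^*)^2\le C\Lambda^2. \tag{4.5}$$
The first bound follows from (4.3). For the second, take two distinct pairs and condition on $I_i$ and on any line they share. By (4.2) and $\alpha_i>1.3$, both are targets with probability at most $C|I_i|^2$.

Put $\Delta=\lambda^{2/3}$. A target is *isolated* if no other vertex of either arrangement has both its critical value in $I_i$ and its nominal level within $3\Delta$ of the target's. We bound the expected number of targets that are not isolated, on the event $|I_i|\le2\omega$. There are three possibilities for the other vertex.

- It uses the same two lines. Then the two values in (4.2) differ by at most $2\omega$, which by (4.1) has probability at most $C\Lambda/u$. By (4.3) the total is at most $C\lambda^2\omega\Lambda/u$.
- It shares one line with the target. Integrating first over the target's other line gives a factor $C\omega$, and (4.3) gives a factor $\omega$. The total is at most $C\lambda^2n\omega^2$.
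- It shares no line. Integrating first over the target's two lines gives a factor $C\omega\Delta/\lambda$, by (4.4), and (4.3) gives a factor $\omega$. The total is at most $C\lambda^2n^2\omega^2\Delta/\lambda\le C\Lambda^2u^2\lambda^{-1/3}$.

All three totals tend to zero as $\lambda\to\infty$. By (4.5) and the Paley–Zygmund inequality, there are $c_1,\beta>0$, independent of $\Lambda$, such that with probability at least $4\beta$ the probe has at least $k_0=\lceil c_1\Lambda\rceil$ isolated targets. In that case call it *good*, and *select* $k_0$ of these targets by a fixed rule depending only on $I_i$ and the base lines.

*Step 3: Fixing the base lines.* Let $p_i$ be the conditional probability that $i$ is good, given the base lines. Changing one base line involves at most $4n$ old or new critical values. Goodness is unaffected unless $I_i$ contains one of them, so $p_i$ changes by at most $4n\omega$. The bounded differences inequality [McDiarmid (1989)] gives
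$$P(p_i<2\beta)\le\exp(-c/(n^3\omega^2))\le\exp(-\lambda^{1/2}).$$
By Hoeffding's inequality, every vertex has level within $\Delta$ of its nominal level, except with probability at most $2n^2\exp(-2\Delta^2/n)\le\exp(-\lambda^{1/4})$.

Fix base lines for which this holds and all $p_i\ge2\beta$. The intervals $I_i$ are independent. So at least $\beta s$ probes are good, except with probability $e^{-cs}$.

*Step 4: Interference between probes.* Call probe $i$ *spoiled* if, for some value of $G_i$ in $I_i$ and in one of the arrangements, line $i$ does one of the following.

- (a) It ends at the same point as a base line or a version of another probe.
- (b) It passes through a crossing of a version of another probe with a base line or with a version of a third probe.
- (c) It passes through a vertex whose level is within $3s$ of the level of a selected target of another probe.

Given the other intervals, the bound on crossings at a given level shows that at most $Ck_0s^2n^{3/2}$ values are forbidden. By (4.3), $I_i$ contains one with probability at most
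$$\pi=C\Lambda^2\lambda^{-1/40}.$$

Each spoiled probe can name at most two other probes that suffice to spoil it. A directed graph with out-degrees at most 2 is 5-colorable. So if at least $\beta s/2$ probes are spoiled, there is a set $U$ of at least $\beta s/10$ probes, each spoiled by the base lines and the probes outside $U$. For fixed $U$, conditioning on the intervals outside $U$ bounds the probability of this by $\pi^{|U|}$. The total probability is at most $2^s\pi^{\beta s/10}\le e^{-s}$.

*Step 5: Conclusion.* We may now assume that at least $\beta s/2$ probes are good and unspoiled. Call them *active*, and condition on everything except their signs $\xi_i$.

Change one active $\xi_i$ by moving $G_i$ across $I_i$, with the other signs held at arbitrary values. By (a) and (b), the only events are passages of line $i$ through vertices. A vertex of level $k$ changes one final sign in its arrangement, at a block whose ranks lie between $k+1$ and $k+s+2$.

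Consider a selected target of $i$. By (c), no other active probe passes through it, so the block it changes does not depend on the other active signs. That block lies in $J$, by (4.4). Every other vertex passed by $i$ differs from the target in level by at least $\Delta$, by isolation. Every vertex passed by another active probe differs from it in level by more than $3s$, by (c). None of these vertices affects the same block.

Thus each active probe has its own set of $k_0$ blocks of $J$. Changing $\xi_i$ exchanges agreement and disagreement on all of them, and no other active sign affects them. The active probes therefore succeed independently, each with probability at least $1/2$, in producing at least $k_0/2$ disagreements. Except with probability $e^{-cs}$, at least a quarter of them succeed, giving at least $\beta k_0s/16$ disagreements. Choose $\Lambda$ so that $k_0\ge32/\beta$. □

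## 5. Coupling with large steps

For even $m\le N$, let $T(N,m)$ consist of $\lfloor N/m\rfloor$ mutually incomparable towers of $m$ items, with any remaining items isolated. Let $H_+$ be the part of $H$ where all signs are positive. The tennis example is $T(N,N)$. There $H_+$ is a single chamber, so the initial distribution below is the one used in Section 6 of Matthews (1991).

**Theorem 2.** *Let $N$ be large, $\varepsilon\le1$ and $\lambda=\varepsilon m\ge(\log N)^{11}$. On $T(N,m)$, let $X(0)$ be uniform on $H_+$ and $Y(0)\sim\mathscr U$. For every coupling of rank at most $\lambda^{1/11}$, the following holds with probability at least $1-\exp(-\lambda^{1/11})$. At all times $i\le\exp(\lambda^{1/11})$, the points $X(i)$ and $Y(i)$ give different linear extensions, and*
$$|X(i)-Y(i)|\ge\varepsilon\lambda^{-5/2}.$$

**Proof.** Call an event *rare* if its probability is at most $\exp(-c\lambda^{1/10})$. Since $\log N\le\lambda^{1/11}$, a union of $N^C\exp(\lambda^{1/11})$ rare events is rare, with a smaller $c$.

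Fix at least $cN/\lambda$ disjoint windows in the middle halves of the towers. The signs of $Y(0)$ are independent and fair. So outside a rare event, each window starts with at least $2s$ disagreements. We show that losing this property at a given step is rare.

*Regularity.* By Section 2, each of $X(i)$ and $Y(i)$, sorted within towers, is distributed as $\Gamma/|\Gamma|$ sorted within towers, with $\Gamma$ standard normal. We claim that outside a rare event, each tower of $X(i)/t$ is regular at its windows for all $t\in[\sigma/3,3\sigma]$, with an absolute constant $A$.

Outside a rare event, $t|\Gamma|\in[\varepsilon/4,4\varepsilon]$, all $|\Gamma_a|\le N$, and the middle half of each tower of $\Gamma$ lies in $[-1,1]$. Cut $[-N,N]$ into cells of length $\varepsilon\lambda^{-1/2}/8$. The expected number of coordinates of one tower in a cell is at most $\lambda^{1/2}$, and it is at least $c\lambda^{1/2}$ for cells in $[-10,10]$. Binomial tail bounds give (R1) and (R2).

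Each window then occupies length at most $C\varepsilon$ on the scale of $\Gamma$. A given interval of twice this length contains $s$ disjoint pairs from the tower at distance at most $4\varepsilon u\lambda^{-2}$ with probability at most $(Cu)^s/s!$. A union bound over $O(1/\varepsilon)$ intervals gives (R3).

*Form of the proposals.* Enlarge the probability space so that the direction $V$ of the step of $X$ is the normalized projection of $G$ on $X(i)^\perp$, where $G$ is standard normal given $\mathscr F_i$. Write $G_\perp$ for this projection. Outside a rare event, $X'(i+1)$ is a positive multiple of $X(i)+tG$, where
$$t=\frac{\tan\Theta}{|G_\perp|-\langle G,X(i)\rangle\tan\Theta}\in[\sigma/3,3\sigma],\qquad |X(i)+tG|\ge\tfrac12.$$
Multiplying either end of a segment by a positive number does not change its sequence of crossings.

Put $E=E_i+\mathbb RX(i)$. The rank condition gives
$$Y'(i+1)=\kappa G+w,\qquad w\in E.$$
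Outside a rare event, $\operatorname{dist}(G,E)\ge1$ and $|G|\le2\sqrt N$. Then $|\kappa|\le1$ and $|w|\le3\sqrt N$.

The parameters $(t,\kappa,w)$ may depend on $G$, so we pass to a net. Put $\zeta=\exp(-\lambda^{1/10})$. Choose an $\mathscr F_i$-measurable $\zeta^2$-net of the parameter range, with $\kappa\ne0$ at each net point. For a coupling of rank $r\le\lambda^{1/11}$, its size is at most
$$(CN/\zeta^2)^{r+3}\le\exp(C\lambda^{1/10+1/11})=e^{o(s)}. \tag{5.1}$$
Apply Proposition 2.1 to each walk separately. Outside a rare event, moving $(t,\kappa,w)$ to the nearest net point makes no determinant vanish and creates no tie. It therefore changes no final sign.

*Localization.* For any fixed $c'>0$, the event $\max|G_a|>c'u$ is rare. If $c'$ is small, (R1) then shows that each line of $X$ crosses at most $u\lambda$ others in its tower. The same holds for $Y$ outside a rare event, by the same argument applied to its marginal law.

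A line whose initial rank is more than $u\lambda+2$ from a window $J$ thus never reaches the ranks of $J$. So the final signs in $J$ can be computed from a subtower of at most $3u\lambda$ items around $J$. These are the same items for both walks. By (R1), restricting $X(i)/t$ to this subtower preserves regularity at $J$.

*Iteration.* Given $\mathscr F_i$, apply Proposition 4.1 at each net point and each window where its hypotheses hold, with $x=X(i)/t$ and $y=Y(i)$ restricted to the subtower. By (5.1), the probability of any failure is at most $Ne^{o(s)-cs}$, so failure is rare.

Take the union over $i\le\exp(\lambda^{1/11})$. With the stated probability, every window has at least $2s$ disagreements at all these times. By (R3) with $t=\sigma$, at least $s$ of them occur at blocks whose gap in $X(i)$ is at least $\sigma u\lambda^{-2}$. Hence
$$|X(i)-Y(i)|^2\ge c\,(N/\lambda)\,s\,\sigma^2u^2\lambda^{-4}\ge\varepsilon^2\lambda^{-5}.\qquad\square$$

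When $\varepsilon N\ge(\log N)^{12}$, we may choose $m$ so that $\lambda$ is about $(\log N)^{12}$. For a superpolynomial time the walks then stay a full step length apart, up to logarithms. At this distance their caps have negligible overlap, so the obstruction is not confined to the final act of meeting.

**Proof of Corollary 1.** The upper bound is Theorem 1. For the lower bound, suppose first that $\varepsilon(N-1)\ge(3\log N)^{11}$. Theorem 2, with $m$ the even member of $\{N-1,N\}$, gives $K>N^3$.

Otherwise take the order with no relations and start from a point $x$. Then $E\langle X(K),x\rangle=\gamma^K\ge1-K\varepsilon^2/2$. If $K\le\varepsilon^{-2}/10$, the event $\langle X(K),x\rangle\ge1/2$ has probability at least $0.9$, while its stationary probability tends to zero. So $K>\varepsilon^{-2}/10\ge cN^2(\log N)^{-22}$. □

## 6. Convergence of the walk on towers

It remains to show that the walk in Theorem 2 is not itself slow. We make no attempt to optimize the exponent.

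**Theorem 3.** *Let $N$ be large and $1/N\le\varepsilon\le1$. On $T(N,m)$, from any starting point, the law of $X(N^{17})$ is within $1/N$ of $\mathscr U$ in variation distance.*

**Proof.** A point of $H$ consists of its signs and its *shape*, the point sorted within blocks. Under $\mathscr U$ the signs are fair and independent of each other and of the shape. Record each proposal relative to the shape. The next shape, and the set of signs that change, then depend only on the current shape and the proposal.

Given a block $p$ and a proposal $x'$ from $x$, let $x''$ be $x'$ with the two coordinates of that block exchanged. Both lead to the same shape. Call the step *fair at $p$* if $x''\in\mathcal C(x)$ and the two endpoints differ exactly in the sign of $p$. This condition is symmetric in $x'$ and $x''$.

We claim that from a stationary shape, a step is fair at $p$ with probability at least $cN^{-13}$. Represent the shape by a standard normal vector $\Gamma$, and set aside one coordinate $\Gamma_1$ of the tower containing $p$. Let $z$ be the $(2p-1)$th smallest of the tower's other coordinates. With probability at least $1/2$, we have $|z|\le2\sqrt{\log N}$, and the $N-1$ remaining coordinates are $N^{-3}$ apart and have norm between $\sqrt N/2$ and $2\sqrt N$. Given this, $\Gamma_1\in(z,z+N^{-11})$ with probability at least $cN^{-13}$. The resulting $x$ has gap at most $N^{-11}$ in block $p$, and all its other coordinate differences are at least $N^{-4}$.

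For such an $x$, Proposition 2.1 and (2.2) show that with probability at least $1/2$, all determinants exceed $N^{-10}$ in absolute value and $\rho\le\varepsilon-2N^{-11}$. Let $\tilde x$ be $x$ with the coordinates of block $p$ exchanged. Then $|x''-x|=|x'-\tilde x|\le\varepsilon$, and $(x,x'')$ gives the same set of lines as $(\tilde x,x')$. As $x$ moves to $\tilde x$, no determinant vanishes. The only event is that one crossing between ranks $2p-1$ and $2p$ enters or leaves at time 0. This proves the claim.

Divide time into stretches of $K_0+1\le CN^2\log N$ steps, and assign their last steps to the blocks in rotation. By (3.2), each assigned step is fair at its block with probability at least $cN^{-13}$, given the earlier stretches. In $N^{17}$ steps each block has at least $cN^{14}/\log N$ assigned steps. Except with negligible probability, every block has a fair one.

Now condition on all shapes and proposals, except that $x'$ and $x''$ are not distinguished at the assigned fair steps. Proposals are uniform on caps and both choices give the same shape, so the remaining choices are independent fair coins. Each changes only the final sign of its own block. When every block has such a coin, the final signs are therefore uniform given the final shape. That shape is within $N^{-100}$ of stationary, by (3.2). □
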